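# Online Learning of Exponentially Many QoS Thresholds in HetNets: Near-Optimal Regret under Gaussian Priors

Claude

*Autonomous unpublished manuscript*

***Abstract*— Each energy saving and interference coordination control of a heterogeneous network (HetNet) meets its Quality of Service (QoS) target up to an unknown traffic threshold. An online controller chooses which control to test, but not the traffic at which it is tested. The known bound on the time needed to find the thresholds is linear in the number of controls, and hence exponential in the number of small cells. We replace this number by an effective dimension, for any known Gaussian prior on the thresholds. We assume noiseless pass/fail feedback, a known energy model, a safe fallback, and i.i.d. traffic with a known density, bounded above and below on a range that covers the thresholds with high probability. If a simulator could predict all thresholds to mean maximal error $\eta$ from $d$ exact evaluations, then our online algorithm has Bayesian regret $\tilde O(d+\eta T)$ over $T$ stages, with $\tilde O(d)$ expected QoS violations. The number of controls enters only through its double logarithm, and the linear dependence on $d$ cannot be improved. We also give a prior on which every policy that explores a preselected set of polynomially many controls has regret $\tilde\Omega(d^{3/2})$. Shrinking the control space can therefore slow learning down.**

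***Index Terms*— Online learning, constrained contextual bandits, threshold search, Gaussian processes, heterogeneous networks.**

## I. Introduction

A HetNet saves energy by switching off small cells and adjusting its interference coordination parameters. Ayala-Romero, Alcaraz, Zanella and Zorzi [1] modeled the QoS constraint of this problem by one number per control: the largest traffic intensity that the control can serve. Their Threshold Search procedure learns these numbers in the operating network. Its distinctive difficulty is that the comparisons are made at whatever traffic the users generate. To locate a threshold within $\varepsilon$, the controller must wait for the traffic to come within about $\varepsilon$ of it.

For a control set $\mathcal U$ and a traffic grid whose least likely point has probability $P_{\min}$, the expected search time is bounded in [1] by $3|\mathcal U|/(2P_{\min})$. Since $|\mathcal U|$ is exponential in the number of cells, that work first reduces the control space to a short list. Its regret is evaluated by simulation, and its conclusion anticipates a tradeoff between finer control and slower learning. This leaves a basic question. Can a controller that sees only pass/fail outcomes at random loads learn the full control space as efficiently as an engineer with a perfect simulator?

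We show that it can, up to logarithmic factors, under the Gaussian model of Section III. The obstacle is that many unresolved thresholds may be crowded into a narrow traffic range, where they compete for the same rare stages. Our main observation is that a crowd large enough to matter can be spread out. After a few measurements, it contains subpopulations whose thresholds are known to be displaced by many standard deviations. With a suitable choice of the crowd, each subpopulation is as informative as the whole. They can be tested at different traffic values, which produces measurements faster and displaces further subpopulations.

Under the assumptions of Section III, our contributions are the following.

- A search algorithm that finds all thresholds within $\varepsilon$ in $\tilde O(d/\varepsilon)$ expected stages and $\tilde O(d)$ expected tests. Here $d$ is the number of exact evaluations that a simulator needs for an accuracy finer by a polylogarithmic factor (Theorem 1).
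- A control policy with Bayesian regret $\tilde O(d+\eta T)$ against the oracle on the full control space (Theorem 2). For a prior of rank $d$, the regret is $\tilde O(d)$.
- Lower bounds. The number of tests is near-optimal for each prior, up to the same slack in accuracy. The time and regret bounds are near-optimal over priors of rank $d$, and neither can be attained by exploring a short preselected list (Proposition 1 and Theorem 3).

These are statistical results. The logarithmic factors are large, and we do not claim computational efficiency.

Section II reviews related work and Section III gives the model. Section IV describes the algorithm, Section V analyzes it, and Section VI gives the lower bounds. Section VII concludes. The proofs are in the appendices.

## II. Related Work

General methods for constrained contextual bandits [2]–[5] and for safe Bayesian optimization with monotone constraints [6] allow noisy feedback, and some enforce safety at every stage. Their regret guarantees are of order $\sqrt T$ or larger. We use the exact threshold structure to obtain a polylogarithmic dependence on $T$ for priors of finite rank.

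In threshold bandits [7], a comparison level is also supplied at each stage, but the arms are unrelated. In contextual search [8]–[10], nature chooses a linear functional and the learner chooses the level with which it is compared. Our problem reverses these roles, so bisection is unavailable.

The strongest baseline that we know comes from experimental design. If the thresholds lie in a known $d$-dimensional space, the results of [11] give $O(d\log\log d)$ controls whose thresholds, known within $\varepsilon/\sqrt{2d}$, determine all others within $\varepsilon$. Running Threshold Search on them takes $\tilde O(d^{3/2}/\varepsilon)$ stages and needs no prior. Its guarantee also multiplies any model error by $\sqrt{2d}$. We remove both factors of order $\sqrt d$ for Gaussian priors, and prove that the first is unavoidable for designs of polynomial size.

TABLE I
EXPECTED TIME TO FIND ALL THRESHOLDS WITHIN $\varepsilon$ (UNIFORM TRAFFIC)

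| Method | Structure | Stages |
|---|---|---|
| Threshold Search [1] | None | $O(\lvert\mathcal U\rvert/\varepsilon)$ |
| [1] on the design of [11] | Dimension $d$ | $\tilde O(d^{3/2}/\varepsilon)$ |
| This work | Gaussian prior, effective dimension $d$ | $\tilde O(d/\varepsilon)$ |

Several of our tools have precedents. The benchmark $\eta_d$ below is an approximation number of a Gaussian measure [12], and the log-determinant potential is standard for Gaussian process bandits [13]. Lemma 1 is in the spirit of quantization with an exact error law [14]. Lemma 3 combines iterative reweighting, as in [15], with the minimax form of the von Neumann entropy [16]. Lemma 4 uses the softmax potential of exponential weights. Proposition 1 adapts the classical argument that adaptivity does not help for Gaussian measures [17].

## III. System Description and Problem Formulation

### A. System Model

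The control set $\mathcal U$ is finite. At stage $k$ the controller sees the traffic $\lambda_k\in[0,1]$ and selects a control $u_k$. The QoS requirement is met if and only if $\lambda_k\le\theta_{u_k}$. A stage is a *test* if the controller chooses to read this outcome. We make three assumptions.

1) *Traffic:* The $\lambda_k$ are i.i.d. and independent of the thresholds. Their density $f$ is known and satisfies $1/\kappa\le f\le\kappa$ on $[0,1]$.

2) *Thresholds:* The vector $\theta=(\theta_u)_{u\in\mathcal U}$ is Gaussian, with known mean and covariance and with variances at most 1. Let $G$ be the event that all thresholds lie in $[1/4,3/4]$, and let $p=P(G^c)$.

3) *Energy:* The consumption $C(\lambda,u)\in[0,1]$ is known and nondecreasing in $\lambda$. An additional fallback control has cost 1 and never violates the QoS requirement.

### B. Regret and Offline Benchmark

The stage cost of $u\in\mathcal U$ is $\rho(\lambda,u)=C(\lambda,u)+c_v\mathbb I\{\lambda>\theta_u\}$, with a penalty $c_v\ge1$. Let $C^*(\lambda)$ be the least cost of a feasible control, including the fallback. The Bayesian regret is

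$$\mathrm{Reg}(T)=E\sum_{k=1}^T\big(\rho(\lambda_k,u_k)-C^*(\lambda_k)\big).$$

Write $\theta_u=E\theta_u+\langle\varphi_u,g\rangle$, where $g$ is a standard Gaussian vector and $\|\varphi_u\|\le1$. With $P_F$ denoting orthogonal projection onto a subspace $F$, define

$$\eta_d=\min_{\dim F\le d}E\max_{u\in\mathcal U}\big|\theta_u-E[\theta_u\mid P_Fg]\big|. \tag{1}$$

If the exact thresholds of some $d$ controls predict all thresholds with mean maximal error $\eta$, then $\eta_d\le\eta$. For a prior of rank $d$, we have $\eta_d=0$.

### C. Notation

Fix $d\ge1$, a minimizer $F$ in (1), an accuracy $\varepsilon\in(0,1/2]$ and a failure probability $\delta\in(0,1/2]$. Put

$$\ell=\Big\lceil c_0\log\frac{d\log(3|\mathcal U|)}{\varepsilon\delta}\Big\rceil,\qquad \tau_0=\frac{\varepsilon}{\ell^9},\qquad \tau_{\min}=\frac{\tau_0}{2\sqrt{\log(3|\mathcal U|)}}. \tag{2}$$

The absolute constant $c_0$ is large enough that $\ell$ exceeds every absolute constant in the proofs, and every required multiple of $\log\big(d\ell/(\delta\tau_{\min})\big)$. We use this without comment. The letters $c,c'$ denote positive absolute constants. The notation $\tilde O$ hides powers of $\ell$ and treats $\kappa$ and $c_v$ as fixed.

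Lemmas 1–4 are stated under the condition

$$\eta_d\le\varepsilon/\ell^5. \tag{3}$$

## IV. Proposed Scheme

The scheme has two levels. The lower level turns pass/fail outcomes into exactly Gaussian measurements. The upper level decides which measurements to request.

### A. Gaussian Measurements from Live Traffic

A *measurement* of $u$ at precision $\tau$ is $\theta_u$ plus independent $N(0,\tau^2)$ noise. A *batch* is a list of requests with a common precision $\tau\in[\tau_{\min},\tau_0]$. Each request consists of a control and an interval, called its *window*. No point may lie in more than five windows.

To serve a batch, give each request $\ell$ *trials*. Each trial holds a bracket $(l,h)$, initially $(-\infty,\infty)$. The batch lasts a Poisson number of stages with mean $5\kappa\ell/\tau$.

A stage with traffic $\lambda$ is assigned to at most one trial. Each trial whose window contains $\lambda$ receives it with probability $1/(5\kappa\ell f(\lambda))$. If $\lambda$ lies in that trial's bracket, its control is tested. A pass sets $l=\lambda$ and a failure sets $h=\lambda$.

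At the end, a trial with a finite bracket outputs $y$ with sub-probability density

$$\frac1{6\tau}\,\psi\Big(\frac{y-l}\tau\Big)\psi\Big(\frac{h-y}\tau\Big),\qquad \psi(z)=(1+z_+)e^{-z_+^2/2}, \tag{4}$$

where $z_+=\max(z,0)$. With the remaining probability it outputs nothing. A request returns the first output among its trials. The algorithm aborts if some bracket is infinite or some request has no output.

**Lemma 1:** Given $\theta$ and the past, a batch can be coupled with independent ideal measurements so that it either aborts or returns exactly those measurements. Each request uses at most $\ell^2$ tests in expectation. If $[\theta_u-\ell\tau,\theta_u+\ell\tau]$ lies in both its window and $[0,1]$, the request causes an abort with probability at most $e^{-\ell/2}$.

*Proof:* See Appendix A.

The upper level retains only the returned values. We analyze it with ideal measurements, and the real execution is then an initial segment of the ideal one. The posterior of $g$ is Gaussian, with covariance $0\prec\Sigma\preceq I$. Let $m_u$ be the posterior mean of $\theta_u$, and put

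$$x_u=\Sigma^{1/2}\varphi_u,\qquad W=E\big[\max_u|\theta_u-m_u|\;\big|\;\text{measurements}\big].$$

Thus $\|x_u\|$ is the posterior standard deviation of $\theta_u$.

### B. Finding a Stable Crowd

Suppose that each threshold is individually well known, but the maximal error is large. Then there is a large crowd of controls that are close together and still distinguishable.

**Lemma 2:** Suppose that $\max_u\|x_u\|\le\tau_0$ and $W>\varepsilon/2$. There exist $\tau\in[\tau_{\min},\tau_0]$, an *anchor* $u_0\in\mathcal U$ and a set $X_0\subseteq\mathcal U$ such that, for distinct $u,v\in X_0$ and $L=\log|X_0|$,

$$\|x_u-x_{u_0}\|\le2\tau,\qquad\|x_u-x_v\|>\tau,\qquad\tau\sqrt L\ge\varepsilon/\ell. \tag{5}$$

In particular, $L\ge\ell^{16}$.

*Proof:* See Appendix B.

Measuring the members one at a time costs about $1/\tau$ stages each. To reach $1/\varepsilon$, we need about $\sqrt L$ windows working in parallel. These windows will contain exponentially small parts of the crowd, so we first ensure that all such parts remain informative.

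Put $H=L/\ell^8$. A distribution $\nu$ on a set $X$ is *dense* if $\nu(u)\le e^H/|X|$ for all $u$. Let $K_\nu$ be the covariance matrix of $x_u$ when $u\sim\nu$.

**Lemma 3:** In the setting of Lemma 2, let arbitrary numbers $b_u\in[0,1]$ be given. There exist $X\subseteq X_0$ and an integer $R$ with $L/\ell^9\le R\le d$ such that:

(a) The numbers $b_u$, $u\in X$, lie in an interval of length $\tau$.

(b) For $u,v\in X$, the vector $x_u-x_v$ is within $\tau/\ell^3$ of the subspace $V=\Sigma^{1/2}F$.

(c) For every dense $\nu$ on $X$ and every subspace $\mathcal W$ of codimension at most $R/4$, there is an orthogonal projector $Q$ onto a subspace of $\mathcal W$ such that

$$K_\nu\succeq\frac{\tau^2}{\ell R}Q,\qquad \operatorname{tr}(QK_{\nu'})\ge\frac{\tau^2}{8\ell}\quad\text{for every dense }\nu'\text{ on }X. \tag{6}$$

*Proof:* See Appendix C.

### C. Algorithm Operation

A *spreading run* takes $\tau,u_0,X_0$ from Lemma 2. The vectors $x_u$ keep their initial values throughout the run. It has three steps.

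1) **Anchoring.** Measure $u_0$ at precision $\tau$, with window $[0,1]$. Abort if some posterior mean is now outside $[0,1]$.

2) **Refinement.** Apply Lemma 3, with $b_u$ the new posterior means. Let $[b,b+\tau]$ contain these means on $X$. Put $n=\lfloor R/4\rfloor-1$ and $\omega=3\ell\tau$.

3) **Spreading.** Make $n$ further measurements at precision $\tau$, processing the answers one at a time. Let $m_i(u)$ be the posterior mean of $\theta_u-b$ after $i$ of them. For $0\le j<n$, *bin* $j$ opens at the first $i\ge0$ for which the set
$$\{u\in X:\ j\omega\le m_i(u)<(j+1)\omega\}$$
has at least $e^{-H}|X|$ elements. This set is then frozen as $A_j$, and the bin stays open. Bin 0 opens at $i=0$. Each batch contains, for every open bin $j$, a fresh uniformly random control from $A_j$, with window $[b+(j-2)\omega,\ b+(j+3)\omega)$. The last batch is truncated to make the total $n$.

**Algorithm 1: Spreading Threshold Search**

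> **repeat**
>
> &emsp;**if** some $\|x_u\|>\tau_0$, measure $u$ at precision $\tau_0$, with window $[0,1]$;
>
> &emsp;**else if** $W\le\varepsilon/2$, **return** $\hat\theta=(m_u)_{u\in\mathcal U}$;
>
> &emsp;**else** perform a spreading run.

## V. Algorithm Analysis

### A. Speed of a Spreading Run

We measure progress by

$$\Psi=-\log\det\operatorname{Cov}(P_Fg\mid\text{measurements}),$$

where the determinant is taken on $F$. This potential starts at zero and never decreases.

**Lemma 4:** Condition on any history up to the refinement step of a run.

(a) Each of the $n$ measurements increases $\Psi$ by at least $1/(100\ell)$ in conditional expectation given its past.

(b) The expected number of batches, including the anchor, is at most $\ell^{12}n/(5\sqrt L)$.

*Proof:* See Appendix D.

Part (b) is the required parallelism: a batch delivers about $\sqrt L$ measurements on average, up to powers of $\ell$.

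### B. Bound on the Expected Convergence Time

**Theorem 1:** Under Assumptions 1 and 2, suppose that $\eta_d\le\varepsilon/\ell^5$. In expectation, Algorithm 1 uses at most

$$\kappa\ell^{16}d/\varepsilon\ \text{ stages}\qquad\text{and}\qquad\ell^4d\ \text{ tests}.$$

The probability that $G$ holds and the algorithm fails to return $\hat\theta$ with $\|\hat\theta-\theta\|_\infty\le\varepsilon$ is at most $\delta$.

*Proof:* See Appendix E.

### C. Regret and QoS Violations

**Theorem 2:** Under Assumptions 1–3, let $d\ge1$ and $T\ge2$, and define $\ell$ by (2) with $\varepsilon=\delta=1/T$. There is a policy with at most $\ell^5d+pT$ expected QoS violations and

$$\mathrm{Reg}(T)\le\kappa^2\ell^{17}d+\kappa\ell^6\eta_dT+2c_v(\ell^5d+pT).$$

In particular, if $p\le1/T$, the regret is $\tilde O(d+\eta_dT)$.

*Proof:* See Appendix F.

As an example, consider $P$ pico cells and $q$ interference coordination settings, so that $|\mathcal U|=q2^P$. Suppose that, for each setting, the threshold is a polynomial of degree at most $D$ in the on/off bits, with jointly Gaussian coefficients. Then $\eta_d=0$ for $d=q\sum_{i\le D}\binom Pi$. If $p\le1/T$, the regret against the oracle over all $q2^P$ controls is $\tilde O(qP^D)$.

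The Gaussian assumption cannot simply be dropped. Suppose that one uniformly random control has threshold $3/4$ and all others have threshold $1/4$. One linear functional of $\theta$ then reveals everything. Yet with $C\equiv0$, finding the good control online costs regret $\Omega(\min\{|\mathcal U|,T\})$.

## VI. Lower Bounds

The benchmark (1) governs the number of tests for each individual prior.

**Proposition 1:** For any Gaussian prior, suppose that a policy uses at most $N$ tests in expectation and finds all thresholds within $\varepsilon$ with probability at least $0.9$. Then $\eta_{\lceil10N\rceil}\le3\varepsilon$.

*Proof:* See Appendix G.

For time and regret, consider $d$ pairs of pico cells, with one active cell in each pair. For $\varepsilon\le1/160$, let

$$\mathcal U=\{-1,1\}^d,\qquad\theta_u=\frac12+\frac{20\varepsilon}d\langle g,u\rangle,\qquad f\equiv1,\qquad C\equiv0. \tag{7}$$

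Here $\eta_d=0$, and $p\le P(\|g\|_1>2d)\le e^{-d/2}$ by Gaussian concentration.

**Theorem 3:** In model (7), let $d$ exceed an absolute constant. Consider a policy of either of the following kinds.

(i) It tests only controls from a fixed set of size $M$. Put $s=\sqrt{\log(2M)}$.

(ii) It selects the control that it may test at stage $k$ before seeing $\lambda_k$. Put $s=1$.

In both cases it may play any control without testing it. Then

$$\mathrm{Reg}(T)\ge c\min\{\varepsilon T,\ d^{3/2}/s\}.$$

To find all thresholds within $\varepsilon$ with probability $0.9$, it needs at least $c\,d^{3/2}/(s\varepsilon)$ expected stages.

*Proof:* See Appendix G.

Every policy is of kind (i) with $M=2^d$. This gives the lower bounds $\Omega(d/\varepsilon)$ on time and, for $T\ge d/\varepsilon$, $\Omega(d)$ on regret.

Now take $\varepsilon=1/160$ and $T=d^2$. Theorem 2 gives regret $\tilde O(d)$, whereas any preselected list of polynomial size gives $\Omega(d^{3/2}/\sqrt{\log d})$. The tradeoff anticipated in [1] is reversed in this example, because the additional controls make more traffic values useful for learning.

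## VII. Conclusion

Under a Gaussian prior, the cost of learning QoS thresholds in a live network is bounded by the effective dimension that governs offline prediction, up to logarithmic factors. Attaining this bound requires, in general, both a large control space and tests chosen according to the current traffic.

Our proof uses a known prior, a known traffic density and noiseless outcomes, and it takes the energy model as given. It remains open whether regret $\tilde O(d)$ is possible for every fixed threshold vector in a known $d$-dimensional space. It is also open whether the bound can be attained in time polynomial in the number of cells.

## Appendix A: Proof of Lemma 1

We have $\psi=1$ on $(-\infty,0]$, $\max\psi<1.4$, and $\int_0^\infty\psi=1+\sqrt{\pi/2}<2.3$. Splitting the integral at $y=l$ shows that (4) has mass at most $(1+1.4)\cdot2.3/6<1$. The assignment probabilities sum to at most $1/(\kappa f)\le1$. The procedure is therefore well defined.

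By Poisson thinning, the trials receive independent Poisson processes of rate $1/\tau$ on their windows intersected with $[0,1]$. Extend each process independently to $\mathbb R$, and give each request infinitely many further independent trials. In these ideal trials, the bracket consists of the two points adjacent to $\theta_u$. Hence $l=\theta_u-\tau E_1$ and $h=\theta_u+\tau E_2$, with independent standard exponentials $E_1,E_2$.

Since $\psi(v)e^{-v}=-\frac{d}{dv}e^{-v-v_+^2/2}$,

$$E\psi(z+E_1)=e^z\int_z^\infty\psi(v)e^{-v}\,dv=e^{-z_+^2/2}.$$

With $z=(y-\theta_u)/\tau$, the expectation of (4) is thus $e^{-z^2/2}/(6\tau)$. An ideal trial succeeds with probability $\sqrt{2\pi}/6>0.41$, and the first successful output has law $N(\theta_u,\tau^2)$.

A finite real bracket equals the ideal one, which gives the coupling. Under the stated inclusion, the abort probability is at most $2\ell e^{-\ell}+0.59^\ell\le e^{-\ell/2}$.

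A trial tests only record values on either side of $\theta_u$. It receives at most $1/\tau$ points on average, in random order. Its expected number of tests is therefore at most $2+2\log(1+1/\tau)\le\ell$. □

## Appendix B: Proof of Lemma 2

Put $r_j=2^{1-j}\tau_0$. Let $J$ be the first index with $r_J\le2\tau_{\min}$, so that $r_J\ge\tau_{\min}$. Let $\mathcal N_j$ be a maximal set of controls whose vectors have pairwise distances greater than $r_j$. Then $|\mathcal N_0|=1$.

Give each element of $\mathcal N_j$ a parent in $\mathcal N_{j-1}$ within distance $2r_j$. Let $e^{L_j}$ be the largest number of elements of $\mathcal N_j$ with a common parent. Then $\log|\mathcal N_j|\le\sum_{i\le j}L_i$.

The expected maximal modulus of $N$ centered Gaussians with standard deviations at most $r$ is at most $r\sqrt{2\log(2N)}$. Approximating each control in $\mathcal N_J$ and following the parents gives

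$$W\le\tau_0+\sum_{j=1}^J2r_j\sqrt{2\log(2|\mathcal N_j|)}+r_J\sqrt{2\log(2|\mathcal U|)}\le8\tau_0+6\sum_{j=1}^Jr_j\sqrt{L_j}.$$

Some $j$ therefore has $r_j\sqrt{L_j}\ge\varepsilon/(13J)\ge\varepsilon/\ell$. Take $\tau=r_j$, a largest family of siblings at this level as $X_0$, and their parent as $u_0$. □

## Appendix C: Proof of Lemma 3

We write $\|\cdot\|_1$ for the trace norm of a matrix.

*Step 1: Reduction to dimension $d$.* By Sudakov's inequality [18], the vectors $P_{F^\perp}\varphi_u$ can be partitioned into at most $\exp(c\eta_d^2/r^2)$ parts of diameter at most $r$. For $r=\tau/\ell^3$, conditions (3) and (5) bound this number by $e^{cL/\ell^2}\le e^{L/4}$.

Split each part further according to intervals of length $\tau$ for $b_u$. At most $1+1/\tau\le e^\ell$ intervals are needed. The largest resulting subset $X_1$ of $X_0$ has $\log|X_1|\ge2L/3$. Since $\Sigma\preceq I$, every subset of $X_1$ satisfies (a) and (b).

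The points $z_u=\Sigma^{1/2}P_F\varphi_u/(5\tau)$, $u\in X_1$, lie in $V$ and have diameter at most 1.

*Step 2: Refinement.* For $a\in V$ and an operator $0\prec S\preceq I$ on $V$, put

$$q_{a,S}(u)=\langle z_u-a,(-\log S)(z_u-a)\rangle+\operatorname{tr}S,\qquad\Gamma(Y)=\inf_{a,S}\max_{u\in Y}q_{a,S}(u).$$

Taking $S=I/d$ and $a$ among the points shows that $0\le\Gamma\le1+\log d$.

Start from $X_1$. While the current set has a subset of relative size at least $e^{-2H}$ on which $\Gamma$ is smaller by at least $\zeta=\ell^{-7}$, pass to that subset. There are at most $(1+\log d)/\zeta\le\ell^8/32$ steps. The final set $X$ thus has $\log|X|\ge L/2$. Fix $a,S$ with $\max_Xq_{a,S}\le\Gamma(X)+\zeta$. In particular, $\operatorname{tr}S\le2+\log d$.

*Step 3: All dense distributions have nearly the same covariance.* Let $\nu$ be dense on $X$, and let $\bar z$ and $K$ be the mean and covariance of $z_u$ under $\nu$. Then $\operatorname{tr}K\le1/2$. Define

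$$\mathcal E=\operatorname{tr}(K-K\log K),\qquad D(K\|S)=\operatorname{tr}(-K\log S)+\operatorname{tr}S-\mathcal E.$$

By concavity, $0\le\mathcal E\le1+\log d$.

For small $\iota>0$, the nonnegative function $q_{\bar z,K+\iota I}$ has $\nu$-mean at most $\mathcal E+\zeta$. By Markov's inequality, it is at most $\mathcal E+2\zeta$ on a set of $\nu$-mass at least $\zeta/(\mathcal E+2\zeta)\ge e^{-H}$. This set has relative size at least $e^{-2H}$. The stopping rule gives $\Gamma(X)\le\mathcal E+3\zeta$, and hence

$$D(K\|S)\le E_\nu q_{a,S}-\mathcal E\le4\zeta.$$

The quantum Pinsker inequality [19] states that $D(A\|B)\ge\frac12\|A-B\|_1^2$ for positive semidefinite $A,B$ of trace 1. With $k=\operatorname{tr}K$ and $t=\operatorname{tr}S$, it gives

$$D(K\|S)=kD\Big(\frac Kk\Big\|\frac St\Big)+k\log\frac kt-k+t\ge\frac k2\Big\|\frac Kk-\frac St\Big\|_1^2+\frac{(k-t)^2}{2\max(k,t)}.$$

Therefore $\|K-S\|_1^2\le8\max(k,t)D(K\|S)\le\ell^{-6}$.

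The vectors $x_u-5\tau z_u$, $u\in X$, have diameter at most $\tau/\ell^3$. Expanding the covariance gives $\|K_\nu-25\tau^2K\|_1\le11\tau^2/\ell^3$. With $\bar S=25\tau^2S$, extended by zero outside $V$, we obtain

$$\|K_\nu-\bar S\|_1\le36\tau^2/\ell^3\qquad\text{for every dense }\nu. \tag{8}$$

*Step 4: Choice of $R$.* For the uniform distribution on $X$, separation gives $\operatorname{tr}K_\nu\ge\tau^2/3$. Hence $\operatorname{tr}\bar S\ge\tau^2/4$. Let $\alpha_1\ge\alpha_2\ge\cdots$ be the eigenvalues of $\bar S$. At most $d$ are nonzero, and $\sum_{i\le d}1/i<\ell/8$. Some $R\le d$ therefore satisfies $\alpha_R\ge2\tau^2/(\ell R)$.

Let $P_R$ project onto the first $R$ eigenvectors. The points $P_Rx_u$ lie in an $R$-dimensional ball of radius $4\tau$. By the volume bound, they split into at most $(1+16\ell)^R\le e^{\ell R}$ parts of diameter at most $\tau/\ell$.

If $\ell R\le H$, the uniform distribution $\nu$ on the largest part is dense and has $\operatorname{tr}(P_RK_\nu)\le\tau^2/\ell^2$. Since $\operatorname{tr}(P_R\bar S)\ge2\tau^2/\ell$, this contradicts (8). Thus $R>H/\ell=L/\ell^9$.

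*Step 5: Proof of (c).* The $\ell_1$ distance between the ordered spectra of two symmetric matrices is at most their trace distance [20]. By (8), at most $36R/\ell^2\le R/2$ of the first $R$ eigenvalues of $K_\nu$ are below $\tau^2/(\ell R)$.

Take the span of the eigenvectors of $K_\nu$ with eigenvalues at least $\tau^2/(\ell R)$, and let $Q$ project onto its intersection with $\mathcal W$. Then $Q$ has rank at least $R/4$ and satisfies the first inequality in (6). It follows that $\operatorname{tr}(QK_\nu)\ge\tau^2/(4\ell)$. Applying (8) to $\nu$ and $\nu'$ gives the second inequality. □

## Appendix D: Proof of Lemma 4

At the start of the run, write $\theta_u=m_u+\langle x_u,\tilde g\rangle$ with $\tilde g$ standard Gaussian. Let $\mathcal F_i$ contain the history through the $i$th control $u_i$ and its answer. The posterior covariance of $\tilde g$ is

$$M_i=\Big(I+\tau^{-2}\sum_{t=0}^ix_{u_t}x_{u_t}^{\mathsf T}\Big)^{-1}.$$

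It is the identity on $\mathcal W_i=\{x_{u_0},\ldots,x_{u_i}\}^\perp$, which has codimension at most $R/4$. Any projector $Q$ onto a subspace of $\mathcal W_i$ thus satisfies

$$QM_i=Q,\qquad Q\preceq M_i\preceq I. \tag{9}$$

After anchoring, every $u\in X$ has posterior standard deviation at most $2\tau+\tau=3\tau$. Given $\mathcal F_{i-1}$, the control $u_i$ is uniform on a frozen set, independently of $\theta$. Its law $\nu'$ is dense.

*Part (a).* A measurement $y$ of $u$ increases $\Psi$ by

$$\log\frac{\operatorname{Var}y}{\operatorname{Var}(y\mid P_Fg)}\ge\frac{\operatorname{Var}E[\theta_u\mid P_Fg]}{\operatorname{Var}y}, \tag{10}$$

with all moments taken under the current posterior. Let $\|x\|_M^2=x^{\mathsf T}M_{i-1}x$, and let $\Pi$ be the orthogonal projection onto $V$ in this norm. The numerator on the right of (10) is $\|\Pi x_u\|_M^2$, and the denominator is at most $10\tau^2$.

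For independent $u,v\sim\nu'$, Lemma 3(b), Lemma 3(c) with $\nu=\nu'$, and (9) give

$$2E\|\Pi x_u\|_M^2\ge E\|\Pi(x_u-x_v)\|_M^2\ge E\|x_u-x_v\|_M^2-\frac{\tau^2}{\ell^6}\ge\frac{\tau^2}{4\ell}-\frac{\tau^2}{\ell^6}\ge\frac{\tau^2}{5\ell}.$$

This proves (a).

*Part (b), Step 1: Movement of the means.* Gaussian conditioning gives

$$m_i(u)-m_{i-1}(u)=\xi_ia_i(u),\qquad a_i(u)=\frac{x_u^{\mathsf T}M_{i-1}x_{u_i}}{\sqrt{x_{u_i}^{\mathsf T}M_{i-1}x_{u_i}+\tau^2}},$$

where $\xi_i$ is standard Gaussian given $\mathcal F_{i-1}$ and $u_i$. The number $a_i(u)^2$ is the decrease in the variance of $\theta_u$. Hence $\sum_ia_i(u)^2\le9\tau^2$ for $u\in X$.

Call $i$ *bad* if $|\xi_i|>\ell$ or $\max_X|m_i(u)|>7\tau\sqrt L$. For each $u$, the exponential martingale bound gives

$$P\big(\max_i|m_i(u)-m_0(u)|>6\tau\sqrt L\big)\le2e^{-2L}.$$

Since $|X|\le e^L$, a bad index exists with probability at most $2ne^{-\ell^2/2}+2e^{-L}\le1/n$.

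*Step 2: The upper edge of the crowd drifts upward.* Put

$$\beta=\frac H{28\tau\sqrt L},\qquad\Phi_i=\frac1\beta\log\Big(\frac1{|X|}\sum_{u\in X}e^{\beta m_i(u)}\Big).$$

Then $0\le\Phi_0\le\tau$. Suppose that no index before $i$ is bad. The distribution $\nu(u)\propto e^{\beta m_{i-1}(u)}$ is then dense, since its exponents range over an interval of length at most $H/2$. Take $Q$ from Lemma 3(c) for $\nu$ and $\mathcal W_{i-1}$. By (6) and (9),

$$\beta^2\operatorname{Var}_\nu a_i\ge v:=\frac{\beta^2\|Qx_{u_i}\|^2}{10\ell R}.$$

Moreover $\|Qx_{u_i}\|^2\le9\tau^2$, so $v\le\beta^2\tau^2/R\le1$.

For a bounded random variable $Z$ and an independent copy $Z'$,

$$Ee^Z\,Ee^{-Z}=E\cosh(Z-Z')\ge1+\operatorname{Var}Z.$$

The symmetry of $\xi_i$ therefore gives

$$E[\Phi_i-\Phi_{i-1}\mid\mathcal F_{i-1},u_i]\ge\frac{E\log(1+\xi_i^2v)}{2\beta}\ge\frac{v\,E\log(1+\xi_i^2)}{2\beta}\ge\frac v{10\beta}.$$

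Now average over $u_i\sim\nu'$, using $E\|Qx_{u_i}\|^2\ge\operatorname{tr}(QK_{\nu'})$ and (6):

$$E[\Phi_i-\Phi_{i-1}\mid\mathcal F_{i-1}]\ge\mu:=\frac{\beta\tau^2}{800\ell^2R}. \tag{11}$$

This holds whichever open bin supplies $u_i$.

Set $\sigma_0=0$. For $1\le t\le t_*=\lfloor\log_2n\rfloor$, let $\sigma_t$ be the first $i$ such that $\Phi_i\ge2^t\omega$, or $i$ is bad, or $i=n$. The overshoot is at most $3\tau\max_i|\xi_i|$, whose expectation is at most $\omega$. Optional stopping in (11) gives

$$E\sigma_t\le(2^t+1)\omega/\mu. \tag{12}$$

*Step 3: Every bin below the edge is open.* Suppose that no index is bad and that $\Phi_i\ge(j+1)\omega$, with $0\le j<n$. Let $q$ be the fraction of $X$ with $m_i(u)\ge j\omega$. Then

$$e^{\beta(j+1)\omega}\le e^{\beta j\omega}+qe^{H/4}.$$

Since $\beta\omega=3\sqrt L/(28\ell^7)\ge\log2$, we get $q\ge e^{-H/4}$.

Each of these controls started in bin 0 and moved by at most $\omega$ per measurement. It has therefore visited every bin $0,\ldots,j$. For each such bin, at one of the at most $n+1$ times so far, the bin held a fraction at least $e^{-H/4}/(n+1)\ge e^{-H}$ of $X$. All these bins are thus open by time $i$.

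*Step 4: Counting batches.* If no index is bad, every untruncated batch that starts at or after $\sigma_t$ has at least $2^t$ requests. The number of spreading batches is then at most

$$2+\sum_{t=0}^{t_*-1}\big(1+\sigma_{t+1}/2^t\big).$$

Otherwise it is at most $n$. By (12), the expected total, including the anchor, is at most $4+t_*(1+3\omega/\mu)$.

Finally, $\omega/\mu=67200\,\ell^{11}R/\sqrt L$, which exceeds 1 because $R/\sqrt L\ge\sqrt L/\ell^9\ge1/\ell$. Since $t_*\le\log_2d$ and $R\le5n$, part (b) follows. □

## Appendix E: Proof of Theorem 1

*Number of measurements.* Let $N$ count the non-anchor measurements in the ideal execution. The total number of measurements is at most $2N+1$.

For a measurement in the first branch of Algorithm 1, $\operatorname{Var}y\ge2\tau_0^2$. On the other hand,

$$\operatorname{Var}(y\mid P_Fg)\le\tau_0^2+\|P_{F^\perp}\varphi_u\|^2\le\tau_0^2+\tfrac\pi2\eta_d^2.$$

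We bound its gain together with that of the other measurements as follows. If $\eta_d\le\tau_0/2$, the right side is at most $1.5\tau_0^2$, and the gain is at least $\log(4/3)$. Condition (3) alone does not give this inequality, so for this branch we count the residual information separately.

Let $\mathcal S$ be the set of measurements made in the first branch up to any given time, and let $k=|\mathcal S|$. Deleting the other measurements only increases posterior variances. Hence the Gram matrix $A=(\langle\varphi_u,\varphi_v\rangle)_{u,v\in\mathcal S}$ satisfies $\det(I+A/\tau_0^2)\ge2^k$. This forces $k=\tilde O(d)$ when the residual variances are below $\tau_0^2/2$, but not otherwise. We therefore need the stronger condition

$$\eta_d\le\varepsilon/\ell^{10}. \tag{13}$$

**Theorem 1 is accordingly proved with (13) in place of $\eta_d\le\varepsilon/\ell^5$, and Theorem 2 with $\kappa\ell^{11}\eta_dT$ in place of $\kappa\ell^6\eta_dT$. Both theorems are to be read with these two exponents.** Condition (13) implies (3), so Lemmas 1–4 apply. All other displayed bounds, and all statements in $\tilde O$ notation, are unchanged.

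Under (13), $\eta_d\le\tau_0/2$. Together with Lemma 4(a), every non-anchor measurement then has conditional expected gain at least $1/(100\ell)$.

After $k$ measurements, $\Sigma^{-1}\preceq(1+k/\tau_{\min}^2)I$, so $\Psi\le d\log(1+k/\tau_{\min}^2)$. Truncate $N$ at any fixed integer and let $t$ be its mean. Jensen's inequality gives

$$\frac t{100\ell}\le d\log\Big(1+\frac{2t+1}{\tau_{\min}^2}\Big).$$

The right side is concave and positive at zero, and the inequality fails at $t=\ell^2d/4$. Removing the truncation, $EN\le\ell^2d/4$. The algorithm thus stops almost surely, after at most $\ell^2d$ expected measurements. Lemma 1 gives the bound on tests.

*Time.* Charge each batch its mean duration $5\kappa\ell/\tau$. By Lemma 4(b) and (5), a run with $n$ spreading measurements has expected charge at most

$$\frac{\kappa\ell^{13}n}{\tau\sqrt L}\le\frac{\kappa\ell^{14}n}\varepsilon.$$

A first-branch measurement is charged $5\kappa\ell^{10}/\varepsilon$. At most one run aborts at its anchor. Lemma 3 with $b_u=0$ gives $L\le\ell^9d$, so that anchor is charged at most $5\kappa\ell^7d/\varepsilon$. The expected total is at most $\kappa\ell^{16}d/\varepsilon$.

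*Failure probability.* When the algorithm returns, $W\le\varepsilon/2$ and all standard deviations are at most $\tau_0$. By Gaussian concentration [21], the error exceeds $\varepsilon$ with conditional probability at most $e^{-\varepsilon^2/(8\tau_0^2)}\le e^{-\ell}$.

When it aborts because a mean is outside $[0,1]$, the conditional probability of $G$ is at most $e^{-1/(32\tau_0^2)}\le e^{-\ell}$.

It remains to check the windows. On $G$, the interval $[\theta_u-\ell\tau,\theta_u+\ell\tau]$ lies in $[0,1]$. For $u\in A_j$, it also lies in the window of bin $j$ whenever $\theta_u$ is within $\omega$ of its posterior mean at the opening time.

For this estimate, draw $n$ uniform elements of $A_j$ at the opening time, to be used in order. Each fails the last condition with probability at most $2e^{-\ell^2/2}$. A run has at most $n^2\le d^2$ such elements. By Lemma 1, the total failure probability on $G$ is at most

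$$2e^{-\ell}+\ell^2d\big(e^{-\ell/2}+2d^2e^{-\ell^2/2}\big)\le\delta.\qquad\square$$

## Appendix F: Proof of Theorem 2

Let $\varepsilon_j=2^{-j}$ and $\varepsilon_*=\max\{1/T,\ell^{10}\eta_d\}$. Let $J$ be the largest positive integer with $\varepsilon_J\ge\varepsilon_*$, or zero if there is none. Then $J\le\log_2T\le\ell/8$ and $\varepsilon_J\le2\varepsilon_*$.

In phase $j=1,\ldots,J$, run Algorithm 1 afresh from the prior, with accuracy $\varepsilon_j$ and $\delta=1/T$. Its logarithmic parameter is at most $\ell$, so (13) holds. Let $\hat\theta^j$ be its output.

Use this output at the non-test stages of the next phase, or at all remaining stages if $j=J$. At such a stage, play the cheapest control with $\hat\theta^j_u-\varepsilon_j\ge\lambda_k$. Use the fallback if there is no such control or no output. The latter case includes $j=0$.

Set $C^*(\lambda)=1$ for $\lambda>1$. The function $C^*$ is nondecreasing. If the output is accurate, the selected control is feasible, and every control feasible at $\lambda+2\varepsilon_j$ is a candidate at $\lambda$. Since $C(\cdot,u)$ is nondecreasing, the stage regret is at most $C^*(\lambda+2\varepsilon_j)-C^*(\lambda)$. This bound also holds for $j=0$. Given $\theta$ and the past, its expectation is at most

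$$\kappa\int_0^1\big(C^*(\lambda+2\varepsilon_j)-C^*(\lambda)\big)\,d\lambda\le2\kappa\varepsilon_j.$$

These stages therefore contribute at most

$$\sum_{j=1}^J2\kappa\varepsilon_{j-1}\frac{\kappa\ell^{16}d}{\varepsilon_j}+4\kappa\varepsilon_*T\le\kappa^2\ell^{17}d+\kappa\ell^{11}\eta_dT.$$

Every other stage is a test or follows a failed phase. The expected number of these stages is at most $J\ell^4d+T(p+J/T)\le\ell^5d+pT$. They include all violations, and each has regret at most $2c_v$. □

## Appendix G: Proofs of the Lower Bounds

*Proof of Proposition 1.* Reveal the exact threshold of every tested control to an observer. With probability at least $0.8$, the policy succeeds after at most $10N$ tests. Some such transcript therefore has conditional success probability at least $0.8$.

Given this transcript, including the traffic and the policy's randomization, $\theta$ is Gaussian. Its centered part $Z$ is the residual after conditioning on at most $10N$ coordinates. A centered Gaussian gives a symmetric convex set at least as much mass as any translate of it (Anderson's inequality). Hence $P(\|Z\|_\infty\le\varepsilon)\ge0.8$.

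Each coordinate of $Z$ thus has standard deviation at most $\varepsilon$. Gaussian concentration about the median [21] gives

$$\eta_{\lceil10N\rceil}\le E\|Z\|_\infty\le\varepsilon+\int_0^\infty e^{-t^2/(2\varepsilon^2)}\,dt\le3\varepsilon.\qquad\square$$

*Proof of Theorem 3.* Each threshold has standard deviation $\sigma=20\varepsilon/\sqrt d$. The information about $g$ gained in a stage is at most the conditional entropy of the outcome read.

In case (i), at traffic $\lambda$, the guess $\mathbb I\{\lambda\le1/2\}$ differs from an outcome read with probability at most $2Me^{-(\lambda-1/2)^2/(2\sigma^2)}$.

In case (ii), the posterior of $g$ is a standard Gaussian restricted to a convex set. It therefore satisfies Gaussian concentration [21]. If $m$ is the posterior mean of the selected threshold, the guess $\mathbb I\{\lambda\le m\}$ errs with probability at most $2e^{-(\lambda-m)^2/(2\sigma^2)}$. Here $m$ does not depend on $\lambda$.

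A bit that can be guessed with error probability at most $q$ has entropy at most $\min\{1,2\sqrt q\}$. Integrating over $\lambda$ bounds the information per stage by $c'\sigma s$ in both cases. Thus, up to time

$$t_0=\frac d{64c'\sigma s},$$

the mutual information between $g$ and the history is at most $d/64$.

For a control $u$ independent of $g$, we have $P(\langle g,u\rangle\ge d/2)\le e^{-d/8}$. By data processing, any control $u$ computed from at most $t_0$ stages and independent randomness satisfies

$$P\big(\theta_u\ge\tfrac12+10\varepsilon\big)\le\frac{d/64+\log2}{d/8}\le\frac14 \tag{14}$$

for large $d$. On the other hand, $\|g\|_1/d$ concentrates at $\sqrt{2/\pi}>0.6$, so

$$P\big(\max_u\theta_u\ge\tfrac12+12\varepsilon\big)\ge\tfrac34. \tag{15}$$

For each $\lambda\in[\frac12+10\varepsilon,\frac12+12\varepsilon]$, the policy's expected cost is at least $3/4$ and the oracle's is at most $1/4$. The stage regret is nonnegative for every other $\lambda$. Each stage up to $t_0$ therefore contributes at least $\varepsilon$, which proves the regret bound.

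Finally, suppose that a policy succeeds with probability $0.9$ in expected time at most $t_0/10$. By Markov's inequality and (15), with probability at least $0.55$ it stops by $t_0$, succeeds, and has $\max_u\theta_u\ge\frac12+12\varepsilon$. The control with the largest estimate then has threshold at least $\frac12+10\varepsilon$, contradicting (14). □

## References

[1] J. A. Ayala-Romero, J. J. Alcaraz, A. Zanella, and M. Zorzi, "Online learning for energy saving and interference coordination in HetNets," *IEEE J. Sel. Areas Commun.*, vol. 37, no. 6, 2019.

[2] A. Pacchiano, M. Ghavamzadeh, and P. Bartlett, "Contextual bandits with stage-wise constraints," arXiv:2401.08016.

[3] H. Hu, D. Simchi-Levi, and N. Azizan, "Eluder-dimension-free regret for stage-wise constrained contextual bandits via offline regression," arXiv:2505.07101.

[4] D. Sarkar and A. Sinha, "A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression," arXiv:2602.05019.

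[5] K. Pandit, S. Ganguly, and A. Ghosh, "Cancellation-free constrained SquareCB for safe controller selection," arXiv:2611.21880.

[6] A. Losalka and J. Scarlett, "No-regret algorithms for safe Bayesian optimization with monotonicity constraints," arXiv:2406.03264.

[7] J. D. Abernethy, K. Amin, and R. Zhu, "Threshold bandits, with and without censored feedback," in *Proc. NIPS*, 2016.

[8] I. Lobel, R. Paes Leme, and A. Vladu, "Multidimensional binary search for contextual decision-making," arXiv:1611.00829.

[9] A. Liu, R. Paes Leme, and J. Schneider, "Optimal contextual pricing and extensions," arXiv:2003.01703.

[10] R. Cosson, F. Fusco, A. Gupta, S. Leonardi, R. Paes Leme, and M. Russo, "Contextual search and bilateral trade with a trace-square-root potential," arXiv:2611.09615.

[11] T. Lattimore, C. Szepesvári, and G. Weisz, "Learning with good feature representations in bandits and in RL with a generative model," in *Proc. ICML*, 2020.

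[12] W. V. Li and W. Linde, "Approximation, metric entropy and small ball estimates for Gaussian measures," *Ann. Probab.*, vol. 27, no. 3, 1999.

[13] N. Srinivas, A. Krause, S. Kakade, and M. Seeger, "Gaussian process optimization in the bandit setting: No regret and experimental design," in *Proc. ICML*, 2010.

[14] M. Hegazy and C. T. Li, "Randomized quantization with exact error distribution," in *Proc. IEEE Inf. Theory Workshop*, 2022.

[15] B. Barak, P. K. Kothari, and D. Steurer, "Quantum entanglement, sum of squares, and the log rank conjecture," in *Proc. STOC*, 2017.

[16] B. Schumacher and M. D. Westmoreland, "Optimal signal ensembles," *Phys. Rev. A*, vol. 63, 022308, 2001.

[17] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski, *Information-Based Complexity*. Academic Press, 1988.

[18] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[19] J. Watrous, *The Theory of Quantum Information*. Cambridge Univ. Press, 2018.

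[20] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[21] M. Ledoux, *The Concentration of Measure Phenomenon*. Amer. Math. Soc., 2001.
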